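\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\QED{\hfill $\Box$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\begin{center}
{\Large\bf Two-Level Gradient Methods with Regularization:\\[4pt]
A Short Proof of Strong Convergence\\[4pt]
and of the Complexity Estimates}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short, self-contained proof of Konnov's convergence and complexity
theorems for the two-level regularized gradient projection and conditional
gradient methods in a Hilbert space. The solutions of the perturbed problems,
on which the original proof rests, are never used. One comparison with the
solution of minimal norm gives strong convergence, the accuracy of each stage,
and the cost of the next one. Each of the two original complexity estimates
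needs a correction, as we show by examples.
\end{abstract}

\section{Introduction}\label{sc:1}

Consider the problem
\begin{equation}\label{eq:P}
\min_{x\in D} f(x),
\end{equation}
where $f$ is a smooth convex function on a closed convex subset $D$ of a real
Hilbert space $H$. We write $f^*$ for the optimal value, $x^*$ for the solution
of minimal norm, and $\Delta(x)=f(x)-f^*$.

The gradient projection and conditional gradient methods reach
$\Delta(x)\le\alpha$ in $O(1/\alpha)$ steps \cite{FW56,LP66}, but their
iterates need not converge in norm. Tikhonov's remedy \cite{Tik63} is to add
the term $0.5\varepsilon\|x\|^2$ to $f$ and let $\varepsilon$ tend to zero. One
can decrease $\varepsilon$ after every step \cite{BP74} or after a finite inner
loop \cite{Ish03}. Konnov \cite{Kon17} proposed two methods of the second kind,
in which the inner loop stops once a residual is small. He proved that they
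converge strongly to $x^*$ and have complexity $O(\alpha^{-1-2\sigma})$, where
$\sigma\in(0,1]$ is chosen by the user. Theorems \ref{th:1}--\ref{th:4} below
correspond to his Theorems 1--4. The original proofs are the only ones we know
of.

Those proofs follow the path of exact solutions $z(\varepsilon)$ of the
perturbed problems. For convergence, they bound the distance from the iterates
to the path and quote Tikhonov's theorem. For complexity, they establish three
inequalities on the variation of values and norms along the path
\cite[Lemma 4]{Kon17}. These feed two separate computations, one for the
initial gap of a stage and one for its final error.

We dispense with the path. Instead of measuring the perturbed function from its
moving minimum, we measure it from the fixed level $f^*$. The resulting
\emph{energy} $\Delta(x)+0.5\varepsilon\|x\|^2$ is nonnegative and never grows,
even when $\varepsilon$ changes. A single upper bound for it at the end of a
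stage controls the error, the norm of the iterate, and the length of the next
stage. Nothing about the perturbed problems is needed, not even their
solvability.

The individual tools are known. Lemma \ref{lm:1} is the classical argument
behind Tikhonov's theorem; see \cite[Chapter II]{Vas81}. Monotonicity of the
energy was used for single-level methods by Solodov \cite{Sol07} and May
\cite{May19}, and direct comparison with the limit solution appears for a
single-level conditional gradient method in \cite{GHL23}. The step-size bounds
go back to Armijo \cite{Arm66}, and the reciprocal argument in Theorem
\ref{th:4} is the usual proof of the $O(1/k)$ rate \cite{FW56,LP66}. From
\cite{Kon17} we keep the use of the projection inequality in Lemma \ref{lm:3}
and the geometric sum in Theorem \ref{th:2}. Our contribution is to show that
these tools suffice. The proofs occupy Sections \ref{sc:2}--\ref{sc:5}. Section
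\ref{sc:6}, on which they do not depend, explains the corrections to the
original statements.

\section{Properties of the energy}\label{sc:2}

The following assumption, the same as in \cite{Kon17}, is in force throughout.

\medskip\noindent
{\bf (A)} {\em The set $D\subseteq H$ is closed and convex, the function
$f:D\to\mathbb R$ is convex and has an $L$-Lipschitz gradient, and problem
\eqref{eq:P} has a solution.}
\medskip

The solution set is then closed and convex, so $x^*$ exists and is unique. Fix
positive sequences $\varepsilon_l\searrow0$ and $\delta_l\searrow0$,
$l=0,1,\ldots$, put $L'=L+\varepsilon_0$, and define
$$
E_l(x)=\Delta(x)+0.5\varepsilon_l\|x\|^2,\qquad x\in D.
$$
The methods use only gradients and differences of $E_l$, so they do not require
the value $f^*$. By definition,
\begin{equation}\label{eq:mon}
0\le\Delta(x)\le E_{l+1}(x)\le E_l(x),\qquad
E_l(x^*)=0.5\varepsilon_l\|x^*\|^2 .
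\end{equation}
The gradient $E_l'$ is $L'$-Lipschitz, and for $x,y\in D$ we have
\begin{equation}\label{eq:quad}
0.5\varepsilon_l\|y-x\|^2\le E_l(y)-E_l(x)-\langle E_l'(x),y-x\rangle
\le0.5L'\|y-x\|^2 .
\end{equation}
Indeed, the quadratic term contributes exactly $0.5\varepsilon_l\|y-x\|^2$ to
the middle expression. The contribution of $f$ is
$\int_0^1\langle f'(x+s(y-x))-f'(x),y-x\rangle\,ds$, which lies between $0$ and
$0.5L\|y-x\|^2$.

\begin{lemma}\label{lm:1}
If $w^l\in D$ and $E_l(w^l)\le E_l(x^*)+o(\varepsilon_l)$, then
$\|w^l-x^*\|\to0$.
\end{lemma}
{\bf Proof.} Both terms of $E_l$ are nonnegative, so $\Delta(w^l)\to0$ and
$\limsup\|w^l\|\le\|x^*\|$. Balls and sublevel sets of $f$ in $D$ are closed
and convex, hence weakly closed. Every weak cluster point of the bounded
sequence $\{w^l\}$ is therefore a solution of norm at most $\|x^*\|$, and so
equals $x^*$. Thus $w^l\to x^*$ weakly, and
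$\limsup\|w^l-x^*\|^2=\limsup\|w^l\|^2-\|x^*\|^2\le0$.
\QED

\section{Two-level gradient projection method}\label{sc:3}

In our notation the first method of \cite{Kon17} reads as follows, with $\pi_D$
the projection onto $D$.

\medskip\noindent
{\bf Method (GPRM).} The data are $w^0\in D$ and $\beta,\theta\in(0,1)$. Stage
$l=1,2,\ldots$ starts from $x^0=w^{l-1}$ and repeats two operations for
$k=0,1,\ldots$

{\em Test:} Compute $y^k=\pi_D[x^k-E_l'(x^k)]$, $d^k=y^k-x^k$ and
$r_k=\|d^k\|$. If $r_k\le\delta_l$, the stage ends, and its output $w^l$ is
whichever of $x^k,y^k$ has the smaller value of $E_l$.

{\em Step:} Otherwise put $x^{k+1}=x^k+\lambda_kd^k$, where $\lambda_k$ is the
largest $\lambda\in\{1,\theta,\theta^2,\ldots\}$ with
\begin{equation}\label{eq:arm}
E_l(x^k+\lambda d^k)\le E_l(x^k)-\beta\lambda r_k^2 .
\end{equation}

\medskip
Let $N_{(l)}$ be the number of steps in stage $l$. By \eqref{eq:mon},
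\eqref{eq:arm} and the choice of $w^l$, the energy of the current point never
increases during the whole run. The projection satisfies
\begin{equation}\label{eq:proj}
\langle E_l'(x^k)+d^k,\,y^k-u\rangle\le0\qquad\forall u\in D .
\end{equation}
We use this inequality twice. The choice $u=x^k$ bounds the length of a stage.

\begin{lemma}\label{lm:2}
With $\gamma=\min\{1,2\theta(1-\beta)/L'\}$, we have $\lambda_k\ge\gamma$ at
every step, and
\begin{equation}\label{eq:len}
N_{(l)}\le E_l(w^{l-1})/(\beta\gamma\delta_l^2).
\end{equation}
\end{lemma}
{\bf Proof.} Taking $u=x^k$ in \eqref{eq:proj} gives
$\langle E_l'(x^k),d^k\rangle\le-r_k^2$. Hence, by \eqref{eq:quad},
$$
E_l(x^k+\lambda d^k)-E_l(x^k)\le-\lambda(1-0.5L'\lambda)r_k^2,
\qquad 0<\lambda\le1 .
$$
So \eqref{eq:arm} holds once $\lambda\le2(1-\beta)/L'$, and therefore
$\lambda_k\ge\gamma$. Each step lowers the nonnegative function $E_l$ by at
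least $\beta\gamma\delta_l^2$, which gives \eqref{eq:len}.
\QED

The choice $u=x^*$ bounds the energy.

\begin{lemma}\label{lm:3}
At every test of stage $l$,
$$
E_l(y^k)\le E_l(x^*)+(L'+1)^2r_k^2/(2\varepsilon_l).
$$
\end{lemma}
{\bf Proof.} Put $h=y^k-x^*$. By \eqref{eq:quad} and then \eqref{eq:proj} with
$u=x^*$,
\begin{align*}
E_l(y^k)-E_l(x^*)
&\le\langle E_l'(y^k),h\rangle-0.5\varepsilon_l\|h\|^2\\
&\le\langle E_l'(y^k)-E_l'(x^k)-d^k,h\rangle-0.5\varepsilon_l\|h\|^2\\
&\le(L'+1)r_k\|h\|-0.5\varepsilon_l\|h\|^2 .
\end{align*}
It remains to maximize the last expression over $\|h\|$.
\QED

\begin{theorem}\label{th:1}
Let {\bf (A)} hold and $\delta_l/\varepsilon_l\to0$. Then every stage of
(GPRM) is finite, and $\{w^l\}$ converges strongly to $x^*$.
\end{theorem}
{\bf Proof.} The stages are finite by \eqref{eq:len}. Lemma \ref{lm:3} at the
last test of stage $l$ gives
\begin{equation}\label{eq:exit}
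E_l(w^l)\le0.5\varepsilon_l
\left(\|x^*\|^2+(L'+1)^2(\delta_l/\varepsilon_l)^2\right),
\end{equation}
so Lemma \ref{lm:1} applies.
\QED

\section{Complexity estimate}\label{sc:4}

For $\alpha>0$, let $l(\alpha)$ be the largest $l\ge1$ with
$\Delta(w^l)\ge\alpha$, or $0$ if there is none. The quantity estimated in
\cite{Kon17} is
$$
N(\alpha)=\sum_{l=1}^{l(\alpha)}N_{(l)};
$$
see formulas (18) and (29) there, and the definition of complexity in
\cite{Kon18}. Section \ref{sc:6} covers the steps after stage $l(\alpha)$ as
well. The parameters are
\begin{equation}\label{eq:par}
\varepsilon_l=\nu^l\varepsilon_0,\qquad \delta_l=\varepsilon_l^{1+\sigma},
\qquad \nu\in(0,1),\quad \sigma\in(0,1],\quad \varepsilon_0>0 .
\end{equation}
We write $p=1+2\sigma$, so that $\delta_l^2=\delta_0^2\nu^{(p+1)l}$.

\begin{theorem}\label{th:2}
Let {\bf (A)} hold, let (GPRM) be run with \eqref{eq:par}, and put
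\begin{gather*}
C_1=2(L'+1)^2\varepsilon_0^{p}+0.5\varepsilon_0\|x^*\|^2,\qquad
C_2=C_1/(\beta\gamma\delta_0^2),\\
C_0=\max\{0,E_1(w^0)-C_1\}/(\beta\gamma\delta_1^2).
\end{gather*}
Then $N(\alpha)=0$ for $\alpha>C_1$, and for $0<\alpha\le C_1$
$$
N(\alpha)\le C_0+C_2\,\frac{(C_1/\alpha)^{p}-1}{\nu(1-\nu^{p})}.
$$
\end{theorem}
{\bf Proof.} Since $\delta_l/\varepsilon_l\le\varepsilon_0^\sigma$, inequality
\eqref{eq:exit} yields
\begin{equation}\label{eq:geo}
\Delta(w^l)\le E_{l+1}(w^l)\le E_l(w^l)\le C_1\nu^l,\qquad l\ge1 .
\end{equation}
Hence $l(\alpha)=0$ if $\alpha>C_1$, and $\nu^{-l(\alpha)}\le C_1/\alpha$
otherwise. By \eqref{eq:len} and \eqref{eq:geo},
$N_{(l)}\le C_1\nu^{l-1}/(\beta\gamma\delta_l^2)=(C_2/\nu)\nu^{-pl}$, with
$C_0$ added when $l=1$. Now use
$\sum_{l=1}^{m}\nu^{-pl}=(\nu^{-pm}-1)/(1-\nu^p)$ with $m=l(\alpha)$.
\QED

The constants $C_1$, $C_2$ and $\gamma$ are exactly those of
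\cite[Theorem 2]{Kon17}. The term $C_0$, which does not depend on $\alpha$, is
missing there. It vanishes under the condition on $w^0$ that the original proof
uses tacitly, and in general it cannot be dropped; see Section \ref{sc:6}.

\section{Two-level conditional gradient method}\label{sc:5}

In this section $D$ is bounded, hence weakly compact. Problem \eqref{eq:P} and
the linear problems below then have solutions automatically.

\medskip\noindent
{\bf Method (CGRM).} Proceed as in (GPRM), with the following two operations.

{\em Test:} Let $y^k$ minimize $\langle E_l'(x^k),y\rangle$ over $y\in D$. Put
$r_k=\langle E_l'(x^k),x^k-y^k\rangle$ and $d^k=r_k(y^k-x^k)$. If
$r_k\le\delta_l$, the stage ends with $w^l=x^k$.

{\em Step:} Otherwise put $x^{k+1}=x^k+\lambda_kd^k$, where $\lambda_k$ is the
largest $\lambda\in\{1,\theta,\theta^2,\ldots\}$ that satisfies
$\lambda r_k\le1$ and \eqref{eq:arm}.
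\medskip

Again the energy never increases. The counterpart of Lemma \ref{lm:3} needs
only convexity and the choice of $y^k$:
\begin{equation}\label{eq:gap}
E_l(x^k)-E_l(x^*)\le\langle E_l'(x^k),x^k-x^*\rangle\le r_k .
\end{equation}
Let $B>0$ bound the diameter of $D$, and let $G>0$ bound the Lipschitz function
$\|f'(x)\|+\varepsilon_0\|x\|$ on $D$.

\begin{lemma}\label{lm:4}
The conclusions of Lemma \ref{lm:2} hold for (CGRM) with
$$
\gamma=\min\{1,\ \theta/(GB),\ 2\theta(1-\beta)/(L'B^2)\}.
$$
\end{lemma}
{\bf Proof.} Since $r_k\le GB$, every $\lambda\le1/(GB)$ satisfies
$\lambda r_k\le1$. Also $\langle E_l'(x^k),d^k\rangle=-r_k^2$ and
$\|d^k\|\le Br_k$. So the proof of Lemma \ref{lm:2} applies to such $\lambda$,
with $L'B^2$ in place of $L'$.
\QED

For both methods, any other positive lower bound on the step-sizes can serve as
$\gamma$ in the estimates.

\begin{theorem}\label{th:3}
Let {\bf (A)} hold with $D$ bounded, and let $\delta_l/\varepsilon_l\to0$. Then
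every stage of (CGRM) is finite, and $\{w^l\}$ converges strongly to $x^*$.
\end{theorem}
{\bf Proof.} The stages are finite by Lemma \ref{lm:4}. By \eqref{eq:gap},
$E_l(w^l)\le E_l(x^*)+\delta_l$, so Lemma \ref{lm:1} applies.
\QED

The proof of Theorem \ref{th:2} would now carry over unchanged. A direct count
does better, because it needs no term for the starting point.

\begin{theorem}\label{th:4}
Let {\bf (A)} hold with $D$ bounded, let (CGRM) be run with \eqref{eq:par} from
any $w^0\in D$, and put
$$
C_1=\varepsilon_0^{1+\sigma}+0.5\varepsilon_0\|x^*\|^2,\qquad
C_2=C_1/(\beta\gamma\delta_0^2).
$$
Then $N(\alpha)=0$ for $\alpha>\nu C_1$, and for $0<\alpha\le\nu C_1$
$$
N(\alpha)\le C_2(C_1/\alpha)^p\le
C_2\,\frac{(C_1/\alpha)^{p}-1}{\nu(1-\nu^{p})}.
$$
\end{theorem}
{\bf Proof.} By \eqref{eq:gap},
\begin{equation}\label{eq:max}
E_l(x^k)\le C_1\max\{\nu^l,\ r_k/\delta_0\}.
\end{equation}
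In particular $\Delta(w^l)\le C_1\nu^l$ for $l\ge1$, which settles the case
$\alpha>\nu C_1$.

Let $t=\alpha/C_1\le\nu$. For a step counted in $N(\alpha)$, put
$e=E_l(x^k)/C_1$ and $e_+=E_l(x^{k+1})/C_1$. Since the energy never increases,
$e\ge e_+\ge t$. By \eqref{eq:max}, either $r_k/\delta_0\ge e$, or $\nu^l\ge e$
and then $r_k/\delta_0>\nu^{(1+\sigma)l}\ge e^{1+\sigma}$. In both cases
$r_k/\delta_0\ge t^\sigma e$, so \eqref{eq:arm} gives
$$
C_2(e-e_+)\ge(r_k/\delta_0)^2\ge t^{2\sigma}e\,e_+ .
$$
Thus each counted step raises $1/e$ by at least $t^{2\sigma}/C_2$. This
quantity never decreases and stays in $(0,1/t]$, whence
$N(\alpha)\le C_2t^{-p}$. Finally, $t\le\nu$ gives
$t^{-p}(1-\nu^p)\le t^{-p}-1$.
\QED

\section{Remarks on the estimates}\label{sc:6}

The bounds in \cite{Kon17} are negative for $\alpha>C_1$, so they must be read
for $\alpha\le C_1$. We now explain the two other differences from the original
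statements, and then the count of steps.

\medskip\noindent
{\bf The starting point in Theorem \ref{th:2}.} The original proof applies its
inequality (21), obtained for the outputs of stages, to the arbitrary point
$w^0$ too. In our notation it assumes
$$
E_0(w^0)-\inf_DE_0\le2(L'+1)^2\varepsilon_0^p .
$$
As $\inf_DE_0\le E_0(x^*)$, this implies $E_1(w^0)\le C_1$. Then $C_0=0$ and our
estimate is the original one.

For arbitrary $w^0$, no bound independent of $w^0$ is possible. Take
$D=H=\mathbb R$, $f(x)=x^2/4$, $\varepsilon_0\le1/4$ and $w^0>2\delta_1$. In
stage 1 we have $x^{k+1}\ge y^k\ge x^k/4$ and $x^k/2\le r_k\le x^k$. Hence
$N_{(1)}\ge\log_4(w^0/(2\delta_1))$. The last step starts at a point larger
than $\delta_1$, so $w^1>\delta_1/16$. For each fixed
$\alpha\le f(\delta_1/16)$ it follows that $N(\alpha)\ge N_{(1)}\to\infty$ as
$w^0\to\infty$.

\medskip\noindent
{\bf The constant in Theorem \ref{th:4}.} In \cite[Theorem 4]{Kon17} the first
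term of $C_1$ is printed as $\varepsilon_0^{1+2\sigma}$, although it stands for
$\delta_0=\varepsilon_0^{1+\sigma}$. For $\varepsilon_0\ge1$ the printed bound
follows from ours. For small $\varepsilon_0$ it can fail.

Take $D=[0,1]$, $f(x)=x^2/2$, $\sigma=1$, $\nu=1/2$ and
$w^0=\varepsilon_0<1/64$. The printed bound is zero at
$\alpha=\varepsilon_0^3$. In stage 1 we have
$(x^k)^2\le r_k\le2(x^k)^2\le1/2$ and $x^{k+1}\ge x^k/2$. Since
$r_0>\delta_1=\varepsilon_0^2/4$, at least one step is made. The last one
starts with $(x^k)^2>\varepsilon_0^2/8$, so
$\Delta(w^1)>\varepsilon_0^2/64>\alpha$ and $N(\alpha)\ge1$.

\medskip\noindent
{\bf The last stage.} The sum $N(\alpha)$ omits stage $l(\alpha)+1$, in which
the accuracy $\alpha$ is actually attained. To include it, let $M(\alpha)$ be
the number of steps in the whole run with $E_l(x^{k+1})\ge\alpha$. These steps
come first, and $N(\alpha)\le M(\alpha)$. After one more step, all points $x^k$
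and $w^l$ satisfy $\Delta<\alpha$.

The count in Theorem \ref{th:4} used only $e_+\ge t$ and $t\le1$. So for (CGRM)
it gives $M(\alpha)\le C_2(C_1/\alpha)^p$ whenever $\alpha\le C_1$. The same
idea sharpens Theorem \ref{th:2}.

\begin{proposition}\label{pr:1}
In the setting of Theorem \ref{th:2}, for $0<\alpha\le C_1$,
$$
M(\alpha)\le\lceil C_0\rceil+C_2\left((C_1/\alpha)^p-1\right)/\nu .
$$
\end{proposition}
{\bf Proof.} For a step counted in $M(\alpha)$, define $t,e,e_+$ as in the
proof of Theorem \ref{th:4}, and put $q=r_k^2/(\delta_0^2\nu^l)>\nu^{pl}$.
Either $x^{k+1}=y^k$ or $\lambda=1$ was rejected in \eqref{eq:arm}. In both
cases $E_l(x^{k+1})\le E_l(y^k)+r_k^2$. Since $1\le L'/\varepsilon_l$, Lemma
\ref{lm:3} gives $e_+\le\max\{\nu^l,q\}$. Hence
$q\ge\min\{e_+,e_+^p\}\ge t^{2\sigma}e_+$.

By \eqref{eq:geo}, the steps with $e>1$ belong to stage 1. Each lowers $E_1$ by
at least $\beta\gamma\delta_1^2$, so there are at most $\lceil C_0\rceil$ of
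them. Every other counted step has $e\le\nu^{l-1}$, and thus
$$
C_2(e-e_+)\ge\nu^lq\ge\nu t^{2\sigma}e\,e_+ .
$$
It raises $1/e$ by at least $\nu t^{2\sigma}/C_2$ within $[1,1/t]$. The number
of such steps is at most $C_2t^{-2\sigma}(t^{-1}-1)/\nu\le C_2(t^{-p}-1)/\nu$.
\QED

\section{Conclusions}\label{sc:7}

Both two-level methods are descent methods for one nonnegative energy. The line
search bounds its decrease from below, and comparison with $x^*$ bounds its
value from above. These two facts give strong convergence and the complexity
estimates under the original assumptions, without any study of the
regularization path.

\end{document}
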